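\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\phi}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Regret Analysis of Temporal-Difference Learning Using Gaussian Processes and Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make it possible to evaluate a policy online under a Gaussian process prior at a fixed cost per observation. Lu and Giannakis bounded the worst-case cumulative Bellman error of the resulting algorithm, OS-GPTD, against any value function in the reproducing kernel Hilbert space. This paper gives a short and self-contained proof of their bound. The Bayes rule that defines the algorithm reduces the regret to a mean-square feature error along the trajectory, and one application of Jensen's inequality controls that error. No uniform approximation of the kernel is needed for a given trajectory. When the adversary also sees the features, a volume comparison gives the same probability without a covering net. The long-term prediction error is bounded as a consequence. Finally, examples show why the constant in the bound needs two normalizations, and why a fixed number of features does not give vanishing average regret.
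\end{abstract}

\section{Introduction}

In reinforcement learning, improving a policy usually starts with estimating the discounted reward that it collects from each state. Temporal-difference (TD) methods form this estimate from a stream of states and rewards, and on large state spaces they require a model of the value function \cite{sb}. A Gaussian process (GP) is one such model, which gives the GPTD method of \cite{engel}. Lu and Giannakis \cite{lg} combined GPTD with the random features (RFs) of \cite{rr07} to obtain an online scalable version, OS-GPTD.

Regarding \emph{performance analysis}, the main theorem of \cite{lg} compares the Bellman error of OS-GPTD with that of a function in the reproducing kernel Hilbert space (RKHS), with no statistical model for the data. Its proof has two parts. The first expands the loss, telescopes a quadratic potential, and invokes a log-determinant lemma of \cite{hak}. The second, as in \cite{shen,lkg}, passes to the RKHS through the uniform kernel approximation of \cite[Claim~1]{rr07}. That claim in turn needs a covering number estimate, a bound on a random Lipschitz constant, a union bound, and a choice of mesh. The sharpened statement in \cite{ss} reaches the required form under a restriction on the accuracy. A gap in the original Lipschitz estimate is pointed out in \cite{sz}, where optimal rates are obtained by chaining.

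Several earlier ideas enter the shorter proof given here. Online ridge regression obeys an exact loss identity, implicit in \cite{aw} and stated in \cite{zv} together with its logarithmic corollary. Proving it by computing one likelihood in two ways follows \cite{zv,zk}. Mean-square approximation by RFs is studied in \cite{rr08,ss,sz}. Its closest use is in \cite{rg}, which bounds the \emph{expected} regret of a different forecaster. Lastly, bounding the maximum of a random trigonometric sum through the measure of the set where it is large is the method of Salem and Zygmund \cite{salem}.

{\bf Contributions.} Apart from Gaussian conditioning and elementary inequalities, the only result used without proof is Hoeffding's lemma. The simplifications are as follows.
\begin{enumerate}
\item[{\bf c1)}] The loss identity and the determinant identity are read from a single equation. Neither the potential argument of \cite{lg} nor the Gaussian integral and determinant induction of \cite{zv} is needed. The triangle inequality then reaches the RKHS benchmark, with a bound assumed only on the learner's own residuals.
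\item[{\bf c2)}] For a given trajectory, uniform approximation is removed altogether. Jensen's inequality gives a tail bound that involves neither the dimension nor the diameter of the state space.
\item[{\bf c3)}] The proof in \cite{lg} also provides one event that serves all trajectories. We recover this with no net, no mesh to optimize, and no restriction on the accuracy. The device is to condition on a single feature, which separates the Lipschitz constant from the volume in the Salem--Zygmund argument.
\end{enumerate}

\section{Preliminaries}

Consider a trajectory $\bs_1,r_1,\bs_2,r_2,\ldots$ with states in $\mathcal{S}\subseteq\mathbb{R}^d$, real rewards, and discount factor $\gamma\in[0,1)$. GPTD is designed for the model $r_t=v(\bs_t)-\gamma v(\bs_{t+1})+n_t$, where $n_t$ is white Gaussian noise of variance $\sigma_n^2$, and $v$ is a centered GP with kernel $\kappa(\bs,\bs')=\sigma_\theta^2\bar\kappa(\bs-\bs')$. The data are never assumed to follow this model. Let $\mathcal{H}$ be the RKHS of $\kappa$, and put $\lambda:=\sigma_n^2/\sigma_\theta^2$.

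Hoeffding's lemma \cite{hoeffding} states that a random variable $Z\in[-1,1]$ satisfies
\begin{equation}\label{eq:hoeffding}
\E\, e^{\nu(Z-\E Z)}\le e^{\nu^2/2}\qquad\text{for all }\nu\in\mathbb{R}.
\end{equation}

\section{Scalable TD learning with random features}

Write $\bar\kappa(\bx)=\E\cos(\bz^\top\bx)$, and draw independent copies $\bz_1,\ldots,\bz_D$ of $\bz$. The RF vector
\[
\bp(\bs):=D^{-1/2}\big[\sin(\bz_1^\top\bs)~\cos(\bz_1^\top\bs)~\cdots~\sin(\bz_D^\top\bs)~\cos(\bz_D^\top\bs)\big]^\top
\]
has norm one, and $\bp(\bs)^\top\bp(\bs')=\bar\kappa(\bs-\bs')+f(\bs-\bs')$, where
\[
f(\bx):=\frac1D\sum_{i=1}^D\big[\cos(\bz_i^\top\bx)-\bar\kappa(\bx)\big]\in[-2,2].
\]
OS-GPTD starts from $\hat\bt_0=\mathbf{0}$ and $\bS_0=\sigma_\theta^2\mathbf{I}_{2D}$. At slot $t$ it forms
\[
\bh_t:=\bp(\bs_t)-\gamma\bp(\bs_{t+1}),\quad
\delta_t:=r_t-\bh_t^\top\hat\bt_{t-1},\quad
g_t:=1+\frac{\bh_t^\top\bS_{t-1}\bh_t}{\sigma_n^2}\ge1,
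\]
and updates
\begin{equation}\label{eq:update}
\hat\bt_t=\hat\bt_{t-1}+\frac{\bS_{t-1}\bh_t\,\delta_t}{\sigma_n^2g_t},\qquad
\bS_t=\bS_{t-1}-\frac{\bS_{t-1}\bh_t\bh_t^\top\bS_{t-1}}{\sigma_n^2g_t}.
\end{equation}
These are the formulas for Gaussian conditioning \cite[Sec.~2.3.3]{bishop}. With $\cN(\cdot\,;\text{mean},\text{covariance})$ denoting the Gaussian density, they express Bayes' rule
\begin{equation}\label{eq:bayes}
\cN(\bt;\hat\bt_{t-1},\bS_{t-1})\,\cN(r_t;\bh_t^\top\bt,\sigma_n^2)
=\cN(\bt;\hat\bt_t,\bS_t)\,\cN(\delta_t;0,\sigma_n^2g_t).
\end{equation}
This is an identity in $\bt$ and the rewards, so it holds however the data were generated.

\section{Worst-case performance analysis}

This section treats the Bellman error first and the prediction error second. The proofs are in the appendices.

\subsection{Bellman error regret}

Let $l_t(\bt):=(r_t-\bh_t^\top\bt)^2$, so that the learner's loss is $l_t(\hat\bt_{t-1})=\delta_t^2$. A benchmark $v^*\in\mathcal{H}$ has residuals $\delta_t^*:=r_t-v^*(\bs_t)+\gamma v^*(\bs_{t+1})$, and the regret against it is
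\[
\cR(T):=\sum_{t=1}^T\delta_t^2-\sum_{t=1}^T\delta_t^{*2}.
\]
We work under the assumptions of \cite{lg}, imposing the first on the learner only.
\begin{itemize}
\item[{\bf as1)}] The residuals satisfy $|\delta_t|\le B_e$ for all $t$; and,
\item[{\bf as2)}] The kernel is shift-invariant and standardized, so that $\bar\kappa(\bx)=\E\cos(\bz^\top\bx)$ as above.
\end{itemize}
Put $\sigma_\zeta^2:=\E\|\bz\|^2$. We may take $0<\sigma_\zeta<\infty$: the features are exact if $\sigma_\zeta=0$, and the theorem is void if $\sigma_\zeta=\infty$.

Projecting $v^*$ onto the span of $\kappa(\cdot,\bs_1),\ldots,\kappa(\cdot,\bs_{T+1})$ preserves its values at these states. Hence there are finitely many $a_j\in\mathbb{R}$ and $\bx_j\in\mathcal{S}$, and a number $A>0$, with
\begin{equation}\label{eq:expansion}
v^*(\bs_t)=\sum_j a_j\bar\kappa(\bs_t-\bx_j)\quad(t\le T+1),\qquad \sum_j|a_j|\le A.
\end{equation}
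Any such expansion will do, and we regard it as part of the benchmark. The feature error that matters is
\[
\eta:=\Big(\frac1T\sum_{t=1}^Tu_t^2\Big)^{1/2},\qquad
u_t:=\sum_j a_j\,\frac{f(\bs_t-\bx_j)-\gamma f(\bs_{t+1}-\bx_j)}{(1+\gamma)A}.
\]
Each $u_t$ is a combination of values of $f$ whose coefficients have absolute sum at most one. In particular, $\eta\le2$. The first lemma, proved in Appendix~\ref{app:1}, is deterministic.

\begin{lemma}\label{le:1}
Under as1)--as2), every draw of the features, every trajectory, and every benchmark satisfy
\[
\cR(T)\le2(1+\gamma)\eta B_eAT+\lambda A^2+2DB_e^2\log\Big(\frac{(1+\gamma)^2}{\lambda}T+1\Big).
\]
\end{lemma}

The second lemma, proved in Appendix~\ref{app:2}, controls $\eta$.

\begin{lemma}\label{le:2}
Under as2), the following hold for all $\epsilon,\ell>0$.
\begin{enumerate}
\item[(i)] For a trajectory and a benchmark chosen independently of the features,
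\[
\Pr(\eta>\epsilon)\le2e^{-D\epsilon^2/2}.
\]
\item[(ii)] The kernel error satisfies
\[
\Pr\Big(\max_{\|\bx\|\le\ell}|f(\bx)|>\epsilon\Big)\le\frac{2^8\sigma_\zeta^2\ell^2}{\epsilon^2}\,e^{-\frac{D\epsilon^2}{4d+8}}.
\]
\end{enumerate}
\end{lemma}

Either part, inserted in Lemma~\ref{le:1}, gives the inequality and the probability of \cite[Theorem~1]{lg}. The statement there leaves $C$ unspecified, and we give it explicitly.

\begin{theorem}\label{th:1}
Let as1)--as2) hold, let $v^*\in\mathcal{H}$, and fix $\epsilon>0$. With probability at least $1-\frac{2^8\sigma_\zeta^2}{\epsilon^2}e^{-\frac{D\epsilon^2}{4d+8}}$,
\begin{equation}\label{eq:main}
\cR(T)\le2(1+\gamma)\epsilon B_eCT+\frac{(1+\epsilon)C^2}{2\sigma_\theta^2}
+2DB_e^2\log\Big(\frac{(1+\gamma)^2\sigma_\theta^2}{\sigma_n^2}T+1\Big)
\end{equation}
in each of the following senses.
\begin{enumerate}
\item[(i)] It holds for any given trajectory and benchmark, in any state space, with $C=\max\{1,\sqrt2\sigma_n,1/(5\sigma_\zeta)\}A$.
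\item[(ii)] If $\mathcal{S}$ has diameter at most $\ell$, it holds simultaneously for all horizons, trajectories, and benchmarks, with $C=\max\{1,\sqrt2\sigma_n,\ell\}A$.
\end{enumerate}
For fixed $D$, $B_e$, and $C$, the right side of \eqref{eq:main} is $\mathcal{O}(\log T)$ when $\epsilon=\mathcal{O}(\log T/T)$.
\end{theorem}

\begin{remark}\label{re:constant}
The proof in \cite{lg} takes $C=\sum_j|a_j|$. It omits the diameter from the bound of \cite{rr07}, and it has $1/(2\sigma_\theta^2)$ where the calculation gives $\sigma_n^2/\sigma_\theta^2$. It thus presumes $\ell\le1$ and $\sigma_n^2\le1/2$. In that range, part (ii) gives exactly the same $C$. With that value of $C$, neither condition can simply be dropped; see Appendix~\ref{app:ex}.
\end{remark}

\begin{remark}\label{re:log}
For fixed $D$, the choice $\epsilon=\mathcal{O}(\log T/T)$ eventually makes the probability bound vacuous, both here and in \cite{lg}. The last sentence of the theorem therefore does not give logarithmic regret with high probability. That stronger reading is false: Appendix~\ref{app:ex} exhibits linear regret for every draw of the features.
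\end{remark}

\subsection{Long-term reward prediction error}

For an infinite trajectory with bounded rewards, let $\bar v_t:=\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau$. The prediction errors of the learner and the benchmark are $e_t:=\bp(\bs_t)^\top\hat\bt_{t-1}-\bar v_t$ and $e_t^*:=v^*(\bs_t)-\bar v_t$. The next result is not needed for Theorem~\ref{th:1}. Its proof uses the error recursion of \cite{sun} and the trace estimate of \cite{lg}.

\begin{theorem}\label{th:2}
Under as1)--as2) and with bounded rewards, every $v^*\in\mathcal{H}$ and every draw of the features satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big[(1-\gamma)^2e_t^2-(1+\gamma)^2e_t^{*2}\big]
\le\limsup_{T\to\infty}\frac{\cR(T)}{T}.
\]
\end{theorem}

When the average regret vanishes, this is the bound of \cite[Theorem~2]{lg} without its factor of two. If one $A$ serves all horizons, the right side is at most $2(1+\gamma)\epsilon B_eC$ on the event of Theorem~\ref{th:1}(ii). It cannot in general be replaced by zero, again by Appendix~\ref{app:ex}.

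\section{Conclusions}

The regret bound for OS-GPTD follows from Bayes' rule, the triangle inequality, and an averaged form of Hoeffding's lemma. The geometry of the state space is needed only when the trajectory may depend on the features, and then it suffices to compare the volumes of two balls.

\appendix

\section{Proof of Lemma \ref{le:1}}\label{app:1}

Fix the features and the states, which determine all $\bS_t$ and $g_t$. Multiplying \eqref{eq:bayes} over $t\le T$ gives
\[
\cN(\bt;\mathbf{0},\sigma_\theta^2\mathbf{I})\prod_t\cN(r_t;\bh_t^\top\bt,\sigma_n^2)
=\cN(\bt;\hat\bt_T,\bS_T)\prod_t\cN(\delta_t;0,\sigma_n^2g_t).
\]
When $\bt$ and the rewards are zero, all exponents vanish. So the normalizing constants agree, which says that $\prod_tg_t=\det(\sigma_\theta^2\bS_T^{-1})$. The exponents then agree everywhere:
\begin{equation}\label{eq:identity}
\lambda\|\bt\|^2+\sum_tl_t(\bt)
=\sigma_n^2(\bt-\hat\bt_T)^\top\bS_T^{-1}(\bt-\hat\bt_T)+X^2,
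\end{equation}
where $X:=(\sum_t\delta_t^2/g_t)^{1/2}\le B_e\sqrt T$. The terms quadratic in $\bt$ show that $\sigma_\theta^2\bS_T^{-1}=\mathbf{I}+\lambda^{-1}\sum_t\bh_t\bh_t^\top$. As $\|\bh_t\|\le1+\gamma$, its $2D$ eigenvalues are at most $1+(1+\gamma)^2T/\lambda$. Since $0\le1-1/g_t\le\log g_t$,
\begin{equation}\label{eq:first}
\sum_t\delta_t^2-X^2\le B_e^2\log\prod_tg_t\le2DB_e^2\log\Big(\frac{(1+\gamma)^2}{\lambda}T+1\Big).
\end{equation}

Now take $\bt=\sum_ja_j\bp(\bx_j)$, for which $\|\bt\|\le A$ and $r_t-\bh_t^\top\bt=\delta_t^*-(1+\gamma)Au_t$. Put $Y:=(\lambda A^2+\sum_t\delta_t^{*2})^{1/2}$. By \eqref{eq:identity} and the triangle inequality in $\mathbb{R}^{T+1}$, we have $X\le Y+(1+\gamma)A\eta\sqrt T$. Hence
\begin{equation}\label{eq:second}
X^2-Y^2\le2X(X-Y)\le2(1+\gamma)\eta B_eAT.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves the lemma. \hfill$\square$

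\section{Proof of Lemma \ref{le:2}}\label{app:2}

(i) Each $Du_t$ has the form $\sum_{i=1}^D(Z_i-\E Z_i)$ with independent $Z_i\in[-1,1]$, so \eqref{eq:hoeffding} gives $\E\cosh(\epsilon Du_t)\le e^{D\epsilon^2/2}$. The function $z\mapsto\cosh\sqrt z=\sum_kz^k/(2k)!$ is convex on $[0,\infty)$. By Markov's and Jensen's inequalities,
\[
\Pr(\eta>\epsilon)\le\frac{\E\cosh(\epsilon D\eta)}{\cosh(D\epsilon^2)}
\le\frac{\frac1T\sum_t\E\cosh(\epsilon Du_t)}{\cosh(D\epsilon^2)}\le2e^{-D\epsilon^2/2}.
\]

(ii) Since $|f|\le2$, assume $\epsilon<2$. The function $f$ vanishes at $\mathbf{0}$ and has Lipschitz constant at most $L:=\frac1D\sum_iL_i$, where $L_i:=\|\bz_i\|+\sigma_\zeta$ and $\E L_i^2\le4\sigma_\zeta^2$. Let $V$ be the fraction of the ball $\{\|\bx\|\le3\ell/2\}$, by volume, on which $|f|>\epsilon/2$. Put $p:=2/(d+2)\le2/3$.

Suppose that $|f(\bx_0)|>\epsilon$ for some $\|\bx_0\|\le\ell$. Then $\epsilon<L\ell$, and $|f|>\epsilon/2$ on the ball about $\bx_0$ of radius $\epsilon/(2L)<\ell/2$. Thus $V\ge(\frac{\epsilon}{3L\ell})^d\ge(\frac{\epsilon}{3L\ell})^{d+2}$, that is, $L^2V^p\ge\epsilon^2/(9\ell^2)$. Markov's inequality yields
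\begin{equation}\label{eq:volume}
\Pr\Big(\max_{\|\bx\|\le\ell}|f(\bx)|>\epsilon\Big)
\le\frac{9\ell^2}{\epsilon^2}\,\E[L^2V^p]\le\frac{9\ell^2}{\epsilon^2}\,\E[L_1^2V^p].
\end{equation}
The last step holds because $L^2\le\frac1D\sum_iL_i^2$ and $V$ is symmetric in the features.

Condition on $\bz_1$. The first summand of $Df(\bx)$ is at most $2$ in magnitude, and \eqref{eq:hoeffding} applies to the others with $\nu=\pm\epsilon/2$. For each $\bx$, Markov's inequality therefore gives
\[
\Pr\big(|f(\bx)|>\epsilon/2\,\big|\,\bz_1\big)\le2e^{-D\epsilon^2/4}\,e^{\epsilon}\,e^{D\epsilon^2/8}\le2e^2e^{-D\epsilon^2/8}.
\]
Averaging over $\bx$ bounds $\E[V|\bz_1]$ by the same quantity. By concavity and $(2e^2)^{2/3}<7$, it follows that $\E[V^p|\bz_1]\le7e^{-D\epsilon^2/(4d+8)}$. Insert this in \eqref{eq:volume}, and use $9\cdot4\cdot7<2^8$. \hfill$\square$

\section{Proof of Theorem \ref{th:1}}

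In both parts $\lambda A^2\le C^2/(2\sigma_\theta^2)$. By Lemma~\ref{le:1}, it suffices that $\eta A\le\epsilon C$ with the stated probability.

(i) If $\epsilon\le10\sigma_\zeta$, then $2^8\sigma_\zeta^2/\epsilon^2\ge2$, and Lemma~\ref{le:2}(i) suffices. Otherwise $\eta A\le2A\le\epsilon C$ always.

(ii) For all horizons, trajectories, and benchmarks, $\eta\le\max_{\|\bx\|\le\ell}|f(\bx)|$. Apply Lemma~\ref{le:2}(ii) with $\epsilon\max\{1,\ell\}$ in place of $\epsilon$. \hfill$\square$

\section{Proof of Theorem \ref{th:2}}

Let $\bm{\Delta}_t:=\hat\bt_t-\hat\bt_{t-1}$. By \eqref{eq:update}, $\|\bm{\Delta}_t\|^2\le B_e^2\sigma_n^{-2}\,{\rm Tr}(\bS_{t-1}-\bS_t)$, so $\sum_t\|\bm{\Delta}_t\|^2<\infty$. Cauchy--Schwarz on the tails of this series gives $\|\hat\bt_T\|=o(\sqrt T)$, and hence $e_{T+1}=o(\sqrt T)$. From $\bar v_t=r_t+\gamma\bar v_{t+1}$ we obtain
\[
e_t-\gamma e_{t+1}=-\delta_t-\gamma\bp(\bs_{t+1})^\top\bm{\Delta}_t,\qquad
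e_t^*-\gamma e_{t+1}^*=-\delta_t^*.
\]
The sequence $e_t^*$ is bounded, since the rewards and every function in $\mathcal{H}$ are bounded. With $\|y\|_T^2:=\frac1T\sum_{t\le T}y_t^2$, the triangle inequality gives
\[
(1-\gamma)\|e\|_T\le\|\delta\|_T+o(1),\qquad
\|\delta^*\|_T\le(1+\gamma)\|e^*\|_T+o(1).
\]
Both right sides are bounded. Square the two inequalities, add them, and use $\|\delta\|_T^2-\|\delta^*\|_T^2=\cR(T)/T$. \hfill$\square$

\section{Additional examples}\label{app:ex}

These examples justify Remarks~\ref{re:constant} and~\ref{re:log}. Throughout, $D$ is fixed, $d=1$, $\gamma=0$, $\sigma_\theta=1$, $v^*(x)=\bar\kappa(x)=e^{-x^2/2}$, and $r_t=v^*(s_t)$. Thus $A=1$ and $\delta_t^*=0$.

\medskip\noindent{\bf Linear regret.} Let $\sigma_n^2=1/2$ and $N:=4D+1$, and let the states cycle through $j/N$ for $0\le j<N$. The matrix $[v^*((i+j)/N)]_{i,j=0}^{2D}$ is a diagonal rescaling of the Vandermonde matrix $[e^{-ij/N^2}]$, so it has rank $2D+1$. By the angle addition formulas, the corresponding matrix of $\bp(\cdot)^\top\bt$ has rank at most $2D$. For every draw, therefore,
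\[
c:=\min_{\bt}\sum_{j=0}^{N-1}\big(v^*(j/N)-\bp(j/N)^\top\bt\big)^2>0.
\]
Taking $\bt=\hat\bt_T$ in \eqref{eq:identity} gives $\cR(T)\ge X^2\ge c\lfloor T/N\rfloor$. Here $e_t=-\delta_t$ and $e_t^*=0$, so the average squared prediction error also stays away from zero, although the benchmark is exact.

To check as1), note that by \eqref{eq:identity} the vector $\hat\bt_t$ minimizes $\frac12\|\bt\|^2+\sum_{\tau\le t}l_\tau(\bt)$, whose value at zero is at most $t$. For $t<N$ this gives $\|\hat\bt_t\|\le\sqrt{2N}$. For $t\ge N$ it gives $\lfloor t/N\rfloor\delta_{t+1}^2\le t$. So $B_e=1+\sqrt{2N}$ works for every draw.

\medskip\noindent{\bf Scale of the states.} In the same example, choose $\epsilon$ so that $\Pr(c/N>2\epsilon B_e)>1/2$. For large $T$, inequality \eqref{eq:main} with $C=1$ fails with probability at least $1/2$. Now multiply the states and the kernel bandwidth by $b$. The law of the regret is unchanged, while $\sigma_\zeta=1/b$. The failure probability allowed by the theorem tends to zero as $b\to\infty$, so $C=A$ cannot serve at all scales.

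\medskip\noindent{\bf Noise level.} Let all states be $0$, with $T=2$, $\epsilon=1/4$, and $B_e=1$. The residuals are $1$ and $\lambda/(1+\lambda)$. As $\sigma_n\to\infty$, the regret tends to $2$, while the right side of \eqref{eq:main} with $C=1$ tends to $13/8$. So $C=A$ cannot serve at all noise levels.

\end{document}
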